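# The Label Complexity of Class-Conditional Prediction Sets under Every Convex Shift Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A useful prediction set covers every class and stays small. After distribution shift, the number of target labels this requires depends on what is assumed about the shift and on how labels can be collected. We characterize that number, up to one logarithmic factor, for every convex shift model and every acquisition protocol whose observation laws are affine in the target law. Let $M$ be the worst-case cost of *verifying* the thresholds of a target law that is given in advance. This cost is the value of a static design problem. With $K$ classes, $J$ candidate thresholds per class, and failure probability $\delta$, the best adaptive audit uses between $\Omega(M)$ and $O(M\log(KJ/\delta))$ labels. The overhead does not depend on the dimension of the model. The proof rests on a general theorem about solving many convex tests with shared, adaptively chosen experiments. That theorem also extends the Donoho–Liu modulus of continuity to adaptive estimation of $m$ affine functionals, with matching bounds up to universal constants when $\delta\le1/m$. As an application, suppose classes are balanced and the source classifier has unknown target error $\rho$. Without further assumptions on the shift, $\widetilde O(K/\eta+K\sqrt\rho/\eta^2)$ adaptive class-stratified labels give coverage accuracy $\eta$. This rate is optimal up to a logarithm for $\rho\ge K^{-2}$, whereas fixed class counts need $\Omega(K/\eta^2)$ labels already at $\rho=1/K$.

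## 1 Introduction

A set-valued classifier is reliable for a class when it includes that class on most inputs belonging to it. Calibrating one threshold per class achieves this under exchangeability (Vovk, 2012). Once the distribution shifts, the guarantee requires an assumption or new labels. Han et al. (2026) quantified one extreme of this choice. Under unrestricted joint shift, source labels and unlabeled target inputs do not identify the thresholds. An audit with fixed class counts then needs $\Theta(K\eta^{-2}\log K)$ labels for accuracy $\eta$.

Deployments usually offer more structure. The shift may be bounded, class proportions may be known, or the source classifier may be expected to remain accurate. The auditor may also choose which input to label, or which class to sample, after seeing earlier answers. Each combination appears to need its own algorithm and its own lower bound.

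**Central question.** Given a convex description of the shift and a menu of ways to obtain labels, how many labels does the best adaptive audit need?

There is a natural lower bound. An auditor who is handed the correct target law must still collect enough evidence to exclude laws that require different thresholds. This auditor can tailor the allocation to the given law, and one label can serve many classes. A real auditor does not know the law. Estimating it first can cost as many labels as the model has dimensions, which may exceed the number of possible inputs.

We show that convexity makes this estimation step unnecessary. Our audit accumulates evidence for each threshold comparison and chooses its next experiment by convex optimization. It comes within a logarithmic factor of the worst-case verification cost.

The paper makes three contributions.

- We characterize the target-label cost of classwise thresholds for every convex shift model and affine protocol (Theorem 2). Validity may be required on a larger model than efficiency. The result also covers certified bounds on total expected set size.
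- We prove that $m$ convex tests can be solved adaptively at $O(\log(m/\delta))$ times their joint verification cost (Theorem 3). This determines the minimax sup-norm error for affine functionals under adaptive experimentation (Theorem 4).
- We derive explicit rates. An accurate source classifier reduces the stratified audit cost through the *square root* of its error, and fixed class counts cannot obtain this gain (Corollary 5). Label queries can separate the cost of rare classes from the $\eta^{-2}$ term (Corollary 6).

## 2 Related work

**Prediction sets under shift.** Coverage guarantees are available under covariate shift (Tibshirani et al., 2019), label shift (Podkopaev and Ramdas, 2021), and divergence balls (Cauchois et al., 2024). Classwise calibration has been studied with many classes (Ding et al., 2023) and with label proportions (Oliveira and Saporito, 2026). We start from the information model of Han et al. (2026), whose lower bounds leave out adaptive acquisition and total set size. Our examples use ideas familiar from prediction-powered inference (Angelopoulos et al., 2023) and active inference (Zrnic and Candès, 2024).

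**Convex models with a fixed experiment.** Two convex sets of laws can be tested about as well as their closest pair (Birgé, 1984; Goldenshluger et al., 2015). Donoho and Liu (1991) characterized the estimation of a linear functional by a Hellinger modulus. Juditsky and Nemirovski (2009, 2020) gave finite-sample versions, including bisection for quantile-type functionals. For a single repeated experiment and a single model, our per-class guarantee follows from this theory and a union bound. Our separation of validity and efficiency models follows Cai and Low (2004). The new difficulty is that the best shared allocation depends on the unknown law.

**Adaptive experiments.** Verification costs govern sequential testing as $\delta\to0$ with the model fixed (Chernoff, 1959; Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). Noiseless analogues include the extended teaching dimension (Hegedűs, 1995) and local widths (Novak, 1995).

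The closest general finite-sample bounds use the decision-estimation coefficient (Foster et al., 2021). For convex models, their overhead is the logarithm of the number of decisions (Foster et al., 2022) or of a fractional covering number (Chen et al., 2024). Our decision is a vector of $K$ thresholds, so that overhead can be linear in $K$. We reduce it to a logarithm.

The one-step optimization in our audit adapts exploration by optimization (Lattimore and Szepesvári, 2020). Its capped weights come from smooth boosting (Barak et al., 2009). The main change is that we weight the *unresolved tests* instead of the possible answers.

| Work | Model | Acquisition | Conclusion |
|---|---|---|---|
| Han et al. | Unrestricted shift | Fixed counts or stream | Tight rate for that model |
| Donoho–Liu; Juditsky–Nemirovski | Convex | Fixed experiment | Two-point bound is nearly tight |
| Chernoff; Degenne–Koolen | Finite or parametric | Adaptive | Tight as $\delta\to0$ |
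| Foster et al.; Chen et al. | Convex | Adaptive | Overhead can be linear in $K$ |
| This paper | Convex | Adaptive | Overhead $\log(KJ/\delta)$ |

## 3 Problem and information model

Inputs lie in a finite set $\mathcal X$, such as an arbitrarily large deployment pool. Labels lie in $\{1,\dots,K\}$. The source law and the target input law $Q$ are known, and $Q$ has full support. Thresholding a fixed score gives nested regions
$$R_{c,1}\subsetneq\dots\subsetneq R_{c,J}=\mathcal X$$
for each class $c$. A class may have fewer than $J$ regions. An index vector $t$ defines the set $C_t(x)=\{c:x\in R_{c,t_c}\}$, whose expected size is $\sum_cQ(R_{c,t_c})$.

For a target law $P$ and $0\le\eta<\alpha<1$, put
$$F_c^P(t)=P(X\in R_{c,t}\mid Y=c),\qquad t_c^\eta(P)=\min\{t:F_c^P(t)\ge1-\alpha+\eta\}.$$
Thus $t^0(P)$ is the smallest valid index vector. Logarithms are natural, and $0<\delta\le1/10$ throughout.

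**Shift models.** Let $\mathcal P_0\subseteq\mathcal P$ be nonempty convex sets of laws with input marginal $Q$ and all classes present. We require validity on $\mathcal P$ and usefulness on $\mathcal P_0$. Both sets may depend on the source law.

Examples include unrestricted shift, covariate shift, label shift, bounded joint density ratios, and $f$-divergence or Wasserstein balls. Fixing the class proportions or bounding the error of a given classifier also preserves convexity. Taking $\mathcal P$ unrestricted lets an auditor benefit from a belief $\mathcal P_0$ without relying on it for coverage.

**Acquisition protocols.** There is a finite set $\mathcal A$ of experiments, each costing one label. Experiment $a$ returns a fresh outcome from a law $p_P(\cdot\mid a)$ on a finite set $\mathcal Z$. We assume this law is affine in $P$. This covers:

- a mixed stream, which returns $(X,Y)\sim P$;
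- label queries, where experiment $x$ returns $Y\sim P(\cdot\mid X=x)$;
- class-stratified sampling, where experiment $c$ returns $X\sim P(\cdot\mid Y=c)$, provided $\mathcal P$ fixes the class proportions.

These may be combined or passed through known noise channels. Procedures may be randomized and fully adaptive.

**Validity and usefulness.** Define
$$\operatorname{gap}(\ell,t)=\sum_cQ(R_{c,t_c}\setminus R_{c,\ell_c}).$$
An audit returns deployed indices $\hat t$ and lower indices $\hat\ell$. Given $\varepsilon\ge0$, it must meet two requirements.

- **(V)** For each $P\in\mathcal P$, with probability at least $1-\delta$, we have $\hat t_c\ge t_c^0(P)$ for all $c$.
- **(U)** For each $P\in\mathcal P_0$, with probability at least $1-\delta$, we have $\hat\ell_c\le t_c^\eta(P)$ for all $c$ and $\operatorname{gap}(\hat\ell,\hat t)\le\varepsilon$.

Let $N^\star(\varepsilon,\delta)$ be the smallest label budget for which this is possible.

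At $\varepsilon=0$, (U) amounts to $\hat t\le t^\eta(P)$. This is the discrete form of the probability-scale criterion of Han et al. At $\eta=0$, (U) certifies that total expected size exceeds that of the best valid threshold rule by at most $\varepsilon$.

**Verification cost.** Let $h(p,q)=\frac12\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2\in[0,1]$. An allocation is a vector $n\in[0,\infty)^{\mathcal A}$, with total $|n|=\sum_an_a$. Put
$$D_n(P,P')=\sum_an_a\,h\big(p_P(\cdot\mid a),p_{P'}(\cdot\mid a)\big).$$
The laws with $D_n(P,P')<1$ form the *$n$-ball* around $P$. Their extreme thresholds are
$$\overline t_c(P,n)=\max_{\substack{P'\in\mathcal P\\D_n(P,P')<1}}t_c^0(P'),\qquad
\underline t_c(P,n)=\min_{\substack{P'\in\mathcal P_0\\D_n(P,P')<1}}t_c^\eta(P').$$
The verification cost is
$$M_\varepsilon=\sup_{P\in\mathcal P_0}\ \inf\Big\{|n|:\operatorname{gap}\big(\underline t(P,n),\overline t(P,n)\big)\le\varepsilon\Big\}.\tag{1}$$
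The allocation in (1) is chosen *after* $P$. The definition involves no sequential strategy and compares only two laws at a time.

## 4 What label-free data determine

With no labels, the ball is the whole model. Taking extrema coordinatewise, let
$$G=\operatorname{gap}\Big(\min_{P\in\mathcal P_0}t^\eta(P),\ \max_{P\in\mathcal P}t^0(P)\Big).$$

**Proposition 1 (Label-free boundary).** *If $G\le\varepsilon$, then $N^\star(\varepsilon,\delta)=0$. If $N^\star(\varepsilon,\delta)=0$, then $G\le3\varepsilon$.*

**Proof idea.** For the first claim, return the two vectors defining $G$. The second is the zero-budget case of the lower bound below; see Appendix A.3.

**Scope of the result.** At $\varepsilon=0$ the condition is exact. It holds under label shift, where every compatible law has the same functions $F_c$. The proposition only says whether labels are needed. The next section determines how many.

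## 5 Adaptive auditing and label complexity

Each pair $j=(c,t)$ with $t<J$ defines a test between
$$S_{j,0}=\{P\in\mathcal P:F_c^P(t)<1-\alpha\},\qquad
S_{j,1}=\{P\in\mathcal P_0:F_c^P(t)\ge1-\alpha+\eta\}.\tag{2}$$
Both sets are convex, since multiplying by $P(Y=c)$ makes each inequality linear. We give the test weight $u_j=Q(R_{c,t+1}\setminus R_{c,t})$.

The audit needs only this structure, so we state it generally. Let $\Theta$ be a convex subset of a Euclidean space, with observation laws affine in $\theta\in\Theta$. Let $\Theta_0\ne\emptyset$ and $S_{j,s}$, for $j\le m$ and $s\in\{0,1\}$, be convex subsets of $\Theta$. Let $u_j>0$. Write $\mathbb E_{\lambda,\theta}$ for expectation when $a\sim\lambda$ and $z\sim p_\theta(\cdot\mid a)$.

> **Algorithm 1: Adaptive audit for many convex tests**
>
> Reject all empty sets and discard their tests. Stop if the remaining tests have total weight at most $2\varepsilon$. Otherwise set every $L_{j,s}=1$ and repeat the following $N$ times.
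>
> 1. **Weight the tests.** Put $Z_j=(L_{j,0}L_{j,1})^{-1/4}$. Choose $w$ to maximize $\sum_jw_j\log(Z_j/w_j)$ over probability vectors with $2\varepsilon w_j\le u_j$ for all $j$.
> 2. **Design the experiment.** Choose a distribution $\lambda$ on $\mathcal A$ and functions $e_{j,s}:\mathcal A\times\mathcal Z\to[1/2,2]$ to minimize
> $$\sup_{\theta\in\Theta_0}\sum_{j,s}w_j\Big(\sigma_{j,s}+\mathbb E_{\lambda,\theta}\frac1{e_{j,s}}\Big),\qquad\sigma_{j,s}=\sup_{\theta'\in S_{j,s}}\mathbb E_{\lambda,\theta'}\,e_{j,s}.$$
> 3. **Update the evidence.** Draw $a\sim\lambda$, observe $z$, and multiply each $L_{j,s}$ by $e_{j,s}(a,z)/\sigma_{j,s}$.
>
> Finally, reject each $S_{j,s}$ with $L_{j,s}\ge2m/\delta$.

Step 2 is a convex program in the variables $\lambda_a$ and $\lambda_ae_{j,s}(a,z)$.

**Theorem 2 (Target-label cost under a convex shift model).** *For all models and protocols of Section 3,*
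$$10^{-6}M_{3\varepsilon}\ \le\ N^\star(\varepsilon,\delta)\ \le\ \Big\lceil12\,M_{\varepsilon/2}\log\frac{4KJ}{\delta}\Big\rceil.$$
*In particular, $N^\star(0,\delta)$ equals $M_0$ up to a factor $O(\log(KJ/\delta))$, with no change in $\eta$.*

Theorem 2 follows from a general statement. A test is *unresolved* if neither of its sets is rejected. It is *ambiguous* at $(\theta,n)$ if both sets meet the $n$-ball around $\theta$. Define
$$M_\varepsilon=\sup_{\theta\in\Theta_0}\inf\{|n|:\text{the tests ambiguous at }(\theta,n)\text{ have total weight at most }\varepsilon\}.\tag{3}$$
For the tests (2), this agrees with (1).

**Theorem 3 (Many convex tests).**

*(a) Suppose $N\ge12M_\varepsilon\log(2m/\delta)$. For every $\theta\in\Theta$, Algorithm 1 rejects some set containing $\theta$ with probability at most $\delta$. For every $\theta\in\Theta_0$, it leaves unresolved weight above $2\varepsilon$ with probability at most $\delta$.*

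*(b) Consider any procedure using at most $N$ experiments. Suppose it rejects each set with probability at most $1/10$ under each member of that set. Suppose also that, under each $\theta\in\Theta_0$, it leaves unresolved weight at most $\varepsilon$ with probability at least $9/10$. Then $N\ge10^{-6}M_{3\varepsilon}$.*

**Why the bounds nearly match.** At a known $\theta$, the verification allocation gathers evidence at rate about $1/M_\varepsilon$ for every unambiguous test. No single allocation need do this for every $\theta$. However, once we fix weights on the tests, the minimax theorem gives one design that achieves this rate *on weighted average* for every $\theta\in\Theta_0$. Step 1 then moves weight toward the tests that lag behind. The resulting potential starts at no more than $m$ and contracts at rate about $1/M_\varepsilon$, even though there may be $2^m$ joint answers.

For estimation, the characterization becomes sharper. Let $T:\Theta\to\mathbb R^m$ be affine. Let $r^\star(N,\delta)$ be the infimum of the sup-norm errors achievable with $N$ adaptive experiments, with probability at least $1-\delta$ under every $\theta\in\Theta$. Define the modulus
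$$\omega(B)=\sup_{\theta\in\Theta}\ \inf_{|n|\le B}\ \sup_{\substack{\theta'\in\Theta\\D_n(\theta,\theta')<1}}\|T(\theta')-T(\theta)\|_\infty.$$

**Theorem 4 (Modulus of continuity for adaptive experiments).** *For a universal constant $C$ and all $N\ge1$,*
$$\frac1{12}\,\omega\Big(\frac N{\log(1/\delta)}\Big)\ \le\ r^\star(N,\delta)\ \le\ C\,\omega\Big(\frac N{\log(m/\delta)}\Big).$$
*If $\delta\le1/m$, then $r^\star(N,\delta)$ equals $\omega(N/\log(1/\delta))$ up to universal constants.*

When class proportions are fixed, every $F_c^P(t)$ is affine in $P$. Theorem 4 then gives the optimal accuracy for recovering all classwise score distributions.

## 6 Two worked models

These theorems turn the design of an adaptive audit into a calculation at a known law. We carry it out twice, with $\varepsilon=0$.

### 6.1 An accurate source classifier

Let $\mathcal P$ contain all laws with marginal $Q$ and class probabilities $1/K$. Labels come from class-stratified sampling. Fix any classifier $g$, for example one trained on the source, and put $\rho(P)=P\{g(X)\ne Y\}$.

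**Corollary 5 (Square-root dependence on classifier error).** *Fix $\alpha\le1/2$ and let $0<\eta\le\alpha/8$.*

*(a) There is an adaptive audit, not given $\rho(P)$, with the following guarantee for every $P\in\mathcal P$. With probability at least $1-\delta$, it returns $t^0(P)\le\hat t\le t^\eta(P)$ after*
$$O\Big(\Big(\frac K\eta+\frac{K\sqrt{\rho(P)}}{\eta^2}\Big)\log\frac K{\eta\delta}\Big)\quad\text{labels}.$$

*(b) Let $K^{-2}\le\rho\le1/4$ and $\mathcal P_0=\{P\in\mathcal P:\rho(P)\le\rho\}$. For some choice of $Q$, $g$, and regions,*
$$N^\star(0,\delta)=\Omega\big(K/\eta+K\sqrt\rho/\eta^2\big).$$

*(c) On that instance, if also $\rho\ge1/K$, any audit with fixed class counts needs $\Omega(K/\eta^2)$ labels. So does any mixed-stream audit.*

*The lower-bound constants depend only on $\alpha$.*

For $\rho=1/K$ and $\eta=K^{-1/2}$, adaptivity lowers the cost from $\Omega(K^2)$ to $\widetilde O(K^{3/2})$.

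The square root balances two ways of auditing a class. One samples the class directly. The other starts from the known law $Q$ and corrects for classifier errors, which requires samples from every class that could be confused with it. The allocation in the proof audits $O(K\sqrt\rho)$ classes directly and uses the correction for the rest.

### 6.2 Rare classes and label queries

Now let $\mathcal P$ be unrestricted and allow label queries. Write
$$\pi_c=P(Y=c),\qquad p_c(x)=P(Y=c\mid X=x),\qquad v_c=\mathbb E_Q\sqrt{p_c(X)(1-p_c(X))}.$$

**Corollary 6 (Separating rarity from precision).** *For every convex $\mathcal P_0$ and $\eta>0$,*
$$N^\star(0,\delta)=O\Big(\sup_{P\in\mathcal P_0}\Big\{\frac1{\eta\min_c\pi_c}+\frac1{\eta^2}\sum_c\frac{v_c^2}{\pi_c^2}\Big\}\log\frac{KJ}\delta\Big).$$

Suppose that, under $\mathcal P_0$, each class is confined to a region of mass at most $k\pi_c$. Then $v_c^2\le k\pi_c^2$, and the second term is at most $Kk/\eta^2$ however rare the classes are. Coverage remains valid if this belief is wrong.

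## 7 Discussion and limitations

Source information can help in two ways. A trusted assumption shrinks $\mathcal P$ and removes alternatives. An untrusted belief shrinks $\mathcal P_0$ and guides the audit without affecting validity. Formula (1) accounts for both.

The logarithm in Theorem 3 cannot be removed at fixed confidence, and convexity of $\Theta_0$ cannot be dropped (Appendix A.7). The total-size result concerns audits that certify their excess size. An audit that merely achieves small excess size may be cheaper.

We assume a fixed score and finite observation spaces. Stratified sampling with unknown class proportions is not affine and is not covered. Finally, the size of the program in Step 2 grows with the observation space, even though the label overhead does not.

## 8 Conclusion

Under a convex shift model, finding useful classwise thresholds costs at most a logarithmic factor more than verifying them at the hardest target law. One audit attains this bound across shift models and affine acquisition protocols. The same argument characterizes adaptive sup-norm estimation over convex models.

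## Appendix A. Proofs and extensions

We use the following case of Sion's (1958) theorem. Let $U,V$ be convex subsets of Euclidean spaces, with $U$ compact. If $\Gamma$ is continuous and convex in $u\in U$ and affine in $v\in V$, then $\min_u\sup_v\Gamma=\sup_v\min_u\Gamma$.

### A.1 Proof of the upper bound, Theorem 3(a)

Tests with an empty side are resolved without error and are never ambiguous. Discard them. If the remaining weight is at most $2\varepsilon$, the algorithm stops correctly.

Otherwise put $M=M_\varepsilon$. Since $h\le1$, an allocation with $|n|<1$ leaves every remaining test ambiguous, so $M\ge1$. The set
$$\mathcal W=\Big\{w\ge0:\ \sum_jw_j=1,\ \ 2\varepsilon w_j\le u_j\text{ for all }j\Big\}$$
contains the strictly positive vector $u/\sum_ju_j$.

**Lemma 7 (One design for all laws).** *For every $w\in\mathcal W$, the minimum in Step 2 is attained and is at most $4-1/(2M)$.*

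*Proof.* For $p,q\ge0$,
$$\min_{1/2\le e\le2}\Big(pe+\frac qe\Big)\le p+q-\tfrac12(\sqrt p-\sqrt q)^2.\tag{4}$$
If $1/4\le q/p\le4$, take $e=\sqrt{q/p}$. If $q>4p$, take $e=2$; the claim becomes $3p/2\le\sqrt{pq}$, which holds. The case $p>4q$ is symmetric, and $p=q=0$ is trivial.

Substitute $f_{j,s}(a,z)=\lambda_ae_{j,s}(a,z)$. The pair $(\lambda,f)$ ranges over the compact convex set on which $\lambda$ is a distribution and $\lambda_a/2\le f_{j,s}(a,z)\le2\lambda_a$. Let the opponent choose a tuple
$$\big(\theta,(\theta_{j,s})\big)\in\Theta_0\times\prod_{j,s}S_{j,s}.$$
This product set is convex. Define
$$\Gamma=\sum_{j,s}w_j\sum_{a,z}\Big[p_{\theta_{j,s}}(z\mid a)\,f_{j,s}(a,z)+p_\theta(z\mid a)\,\frac{\lambda_a^2}{f_{j,s}(a,z)}\Big],$$
with $0^2/0=0$. The function $\lambda_a^2/f$ is jointly convex. It is continuous on this domain because it is at most $2\lambda_a$. Also, $\Gamma$ is affine in the tuple.

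The coordinates of the tuple vary independently, so the supremum of $\Gamma$ over tuples is exactly the objective in Step 2. By Sion's theorem, it suffices to bound $\min\Gamma$ for a fixed tuple.

Fix a tuple and $M'>M$. By (3), some allocation $n$ with $1\le|n|\le M'$ leaves ambiguous weight at most $\varepsilon$ at $\theta$. Put $\lambda=n/|n|$. If $\varepsilon>0$, the ambiguous tests have $w$-mass at most $1/2$. If $\varepsilon=0$, there are none.

Each other test has a side that misses the ball. Hence
$$D_\lambda(\theta,\theta_{j,0})+D_\lambda(\theta,\theta_{j,1})\ge1/M'.$$
Choosing every $e_{j,s}(a,z)$ according to (4) gives
$$\min\Gamma\le\sum_{j,s}w_j\big(2-D_\lambda(\theta,\theta_{j,s})\big)\le4-\frac1{2M'}.$$
Let $M'\downarrow M$. ∎

*False rejections.* Suppose $\theta\in S_{j,s}$. Given the past, the multiplier $e_{j,s}/\sigma_{j,s}$ has mean at most one. So the final $L_{j,s}$ has mean at most one, and the set is rejected with probability at most $\delta/(2m)$. A union bound proves the first claim.

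*Progress.* Suppose $\theta\in\Theta_0$, and define
$$\Psi=\max_{w\in\mathcal W}\sum_jw_j\log(Z_j/w_j).$$
Initially $e^\Psi\le m$. In a given round, the maximizer $w$ is strictly positive, because $\mathcal W$ contains a positive vector and entropy has infinite slope at zero. First-order optimality gives
$$\sum_jw'_j\log(Z_j/w_j)\le\Psi\qquad\text{for all }w'\in\mathcal W.$$

The update multiplies $Z_j$ by a factor $y_j$. By the arithmetic–geometric mean inequality,
$$y_j=\Big(\frac{\sigma_{j,0}\,\sigma_{j,1}}{e_{j,0}\,e_{j,1}}\Big)^{1/4}\le\frac14\sum_s\Big(\sigma_{j,s}+\frac1{e_{j,s}}\Big).$$
For every $w'\in\mathcal W$, Jensen's inequality yields
$$\sum_jw'_j\log\frac{Z_jy_j}{w'_j}\le\Psi+\sum_jw'_j\log\frac{w_jy_j}{w'_j}\le\Psi+\log\sum_jw_jy_j.$$
Thus $e^\Psi$ is multiplied by at most $\sum_jw_jy_j$. By Lemma 7, this factor has conditional mean at most $1-1/(8M)$. After $N$ rounds,
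$$\mathbb E_\theta\,e^\Psi\le m\,e^{-N/(8M)}.\tag{5}$$

Suppose the set $U$ of unresolved tests has weight above $2\varepsilon$. The vector $w'_j=u_j\mathbf 1\{j\in U\}/\sum_{i\in U}u_i$ then belongs to $\mathcal W$. Every $j\in U$ has $Z_j>(\delta/(2m))^{1/2}$, so $e^\Psi>(\delta/(2m))^{1/2}$. By (5) and Markov's inequality, this event has probability at most
$$m\,(2m/\delta)^{1/2}\,e^{-N/(8M)}\le\delta.\qquad∎$$

### A.2 Proof of the lower bound, Theorem 3(b)

The next lemma is a form of Hellinger subadditivity; compare Jayram (2009) and Foster et al. (2021). We include a direct proof.

**Lemma 8 (Change of measure).** *Let $\nu_a$ be the expected number of uses of experiment $a$ under $\theta$ by a procedure with a finite budget. Suppose $D_\nu(\theta,\theta')\le\gamma:=10^{-6}$. Then any event with probability at least $1/4$ under $\theta$ has probability greater than $1/10$ under $\theta'$.*

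*Proof.* Work under $\theta$. For round $i$, put
$$\xi_i=1-\sqrt{p_{\theta'}(z_i\mid a_i)/p_\theta(z_i\mid a_i)},$$
with $\xi_i=0$ after stopping. Let $h_i$ be the value of $h$ between the two laws of experiment $a_i$, also zero after stopping. Given the past and $a_i$, the mean of $\xi_i$ is $h_i$ and its second moment is at most $2h_i$.

Since $\mathbb E\sum_ih_i\le\gamma$, orthogonality of martingale differences gives
$$\mathbb E\sum_i\xi_i^2\le2\gamma,\qquad\mathbb E\Big|\sum_i\xi_i\Big|\le\gamma+\sqrt{2\gamma}.$$
Both $\sum_i\xi_i^2$ and $\sum_i\xi_i$ are therefore at most $1/16$, except with probability at most $32\gamma+16(\gamma+\sqrt{2\gamma})<0.03$.

On that event $|\xi_i|\le1/4$, so $\log(1-\xi_i)\ge-\xi_i-\xi_i^2$. The likelihood ratio $\prod_i(1-\xi_i)^2$ is then at least $e^{-1/4}>3/4$. The given event thus has $\theta'$-probability at least $\frac34(0.25-0.03)>0.1$. ∎

Fix $\theta\in\Theta_0$, with expected counts $\nu$. Let $U$ contain the tests that are unresolved with probability above $1/2$ under $\theta$. For each $j\in U$, with probability at least $0.4$, test $j$ is unresolved and the total unresolved weight is at most $\varepsilon$. Taking expectations gives $0.4\sum_{j\in U}u_j\le\varepsilon$.

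For $j\notin U$, one side is rejected with probability at least $1/4$ under $\theta$. By Lemma 8, every $\theta'$ in that side has $D_\nu(\theta,\theta')>\gamma$. Hence $j$ is not ambiguous for the allocation $\nu/\gamma$. This allocation has total at most $N/\gamma$ and leaves ambiguous weight at most $3\varepsilon$. Taking the supremum over $\theta$ proves the claim. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

Take $\Theta=\mathcal P$, $\Theta_0=\mathcal P_0$, and the tests (2). Test $(c,t)$ is ambiguous exactly when $\underline t_c(P,n)\le t<\overline t_c(P,n)$. Summing weights shows that (1) and (3) agree.

*Lower bound.* Given an audit, reject $S_{(c,t),0}$ when $t\ge\hat t_c$. Reject $S_{(c,t),1}$ when $t<\hat\ell_c$. A false rejection of the first kind violates (V), and one of the second kind violates (U). The unresolved weight is $\operatorname{gap}(\hat\ell,\hat t)$. So Theorem 3(b) applies.

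*Upper bound.* Run Algorithm 1 with parameters $\varepsilon/2$ and $\delta/2$. Let $\hat t_c$ be the least $t$ whose side 0 is rejected, or the last index if there is none. Let $\hat\ell_c$ be one plus the largest $t$ whose side 1 is rejected, or $1$ if there is none.

If no rejection is false, then $\hat t\ge t^0(P)$. If moreover $P\in\mathcal P_0$, then $\hat\ell\le t^\eta(P)$. Every test with $\hat\ell_c\le t<\hat t_c$ is unresolved, so the gap is at most the unresolved weight. Theorem 3(a), with $m\le KJ$, gives (V) and (U).

*Proposition 1.* The two vectors defining $G$ satisfy (V) and (U) when $G\le\varepsilon$. Conversely, a zero-budget audit has $\nu=0$ in Appendix A.2. The ambiguous weight of this allocation is $G$, so $G\le3\varepsilon$. ∎

### A.4 Proof of Theorem 4

The function $h$ is convex in each argument. For $b\ge1$, it follows that
$$D_n\big(\theta,\ \theta+(\theta'-\theta)/b\big)\le D_{n/b}(\theta,\theta').$$
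Since $T$ is affine, we obtain
$$\omega(B/b)\le b\,\omega(B).\tag{6}$$

*Lower bound.* Suppose error $r$ is achievable. Fix $\theta$, with expected counts $\nu$. Take $\theta'$ with $\|T(\theta')-T(\theta)\|_\infty>4r$, and let $\theta''=(\theta+\theta')/2$. The successful outputs for $\theta$ and $\theta''$ are disjoint. The chain rule and data processing for relative entropy give
$$\sum_a\nu_a\,\mathrm{KL}\big(p_\theta(\cdot\mid a)\,\|\,p_{\theta''}(\cdot\mid a)\big)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac23\log\frac1\delta.$$
Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+q}2\Big)\le\sum_z\frac{(p(z)-q(z))^2}{2(p(z)+q(z))}\le2h(p,q).$$
Therefore $D_\nu(\theta,\theta')\ge\frac13\log(1/\delta)$, and $\omega(3N/\log(1/\delta))\le4r$. Now apply (6) with $b=3$.

*Upper bound.* Fix $B>0$ and $r>\omega(B)$. Put $r_i=(8/5)^ir$ and $B_i=(5/8)^iB$. By (6), $\omega(B_i)<r_i$ for $i\ge0$.

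Let $I$ be the least nonnegative integer with $B_I<1$. At that budget every ball equals $\Theta$. So each coordinate $T_k$ ranges over a known interval of length at most $r_I$. If $I=0$, return the midpoints.

Otherwise run stages $i=I-1,\dots,0$ with fresh observations. At the start of stage $i$, each $T_k(\theta)$ lies in a known interval of length $8r_i$, with midpoint $\mu_k$. Consider the $m$ tests
$$\{T_k\le\mu_k-r_i\}\quad\text{against}\quad\{T_k\ge\mu_k+r_i\}.$$
Because $\omega(B_i)<r_i$, their verification cost with $\Theta_0=\Theta$ and $\varepsilon=0$ is at most $B_i$. Apply Theorem 3(a) with confidence parameter $\delta2^{-i-2}$. A correct rejection of either side leaves an interval of length $5r_i=8r_{i-1}$.

All stages succeed with probability at least $1-\delta$, and the final midpoints then have error at most $5r/2$. Since $B_i\ge1$ in every stage, the number of experiments is
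$$\sum_{i<I}\Big\lceil12B_i\log\frac{m2^{i+3}}\delta\Big\rceil\le C_1B\log\frac m\delta$$
for a universal $C_1\ge1$. Take $B=N/(C_1\log(m/\delta))$ and apply (6).

Finally, $\delta\le1/m$ implies $\log(m/\delta)\le2\log(1/\delta)$. The last claim follows from (6). ∎

### A.5 Proof of Corollary 5

For any event $E$, the triangle inequality gives $|\sqrt{p'(E)}-\sqrt{p(E)}|\le\sqrt{2h}$, where $h=h(p,p')$. Hence
$$|p'(E)-p(E)|\le2\sqrt{2h\,p(E)}+2h.\tag{7}$$

**(a) Verification at a known law.** Let $\rho(P)\le\rho$ and put $r=\eta+\sqrt\rho$. Write $P_c=P(\cdot\mid Y=c)$ and $G_c=\{x:g(x)=c\}$. Define
$$b_c=P_c(\mathcal X\setminus G_c)+\sum_{c'\ne c}P_{c'}(G_c).$$
Then $\sum_cb_c\le2K\rho$. Call a class *heavy* if $b_c>r$. There are at most $2K\rho/r\le2Kr$ heavy classes.

Allocate $64r/\eta^2$ labels to every class and an additional $64/\eta^2$ to each heavy class. The total is at most $192Kr/\eta^2$.

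Take $P'\in\mathcal P$ in the resulting ball, write $h_c=h(P_c,P'_c)$, and fix any region $R$. If $c$ is heavy, then $h_c<\eta^2/64$, and (7) gives $|P'_c(R)-P_c(R)|<\eta/2$.

If $c$ is not heavy, use $\sum_{c'}P_{c'}=KQ$ to write
$$P_c(R)=KQ(R\cap G_c)-\sum_{c'\ne c}P_{c'}(R\cap G_c)+P_c(R\setminus G_c).$$
The same identity holds for $P'$, with the same first term. Under $P$, the remaining $K$ probabilities sum to at most $r$. Also $\sum_{c'}h_{c'}<\eta^2/(64r)$. By (7) and Cauchy–Schwarz,
$$|P'_c(R)-P_c(R)|\le2\sqrt{\frac{2\eta^2}{64}}+\frac{2\eta^2}{64r}<\frac\eta2.$$
No test is therefore ambiguous, even when both sides in (2) are taken inside $\mathcal P$.

*Unknown error.* Use these enlarged tests. For $i=0,\dots,I=\lceil\log_2(1/\eta)\rceil$, run Algorithm 1 with
$$\Theta_0=\{P\in\mathcal P:\rho(P)\le4^i\eta^2\}$$
and confidence parameter $\delta/(2I+2)$. Skip empty models, and stop when a run resolves every test. Form $\hat t$ from that run as in Appendix A.3.

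With probability at least $1-\delta$, no run makes a false rejection, and the audit stops no later than the first model containing $P$. That model has $2^i\eta\le\max\{\eta,2\sqrt{\rho(P)}\}$. Summing the geometric budgets gives the stated bound with $\log(KJ/(\eta\delta))$.

*Removing $J$.* For each class, group its regions by $Q$-mass into bins of width $\eta/(2K)$. Keep the smallest region in each nonempty bin, together with $\mathcal X$. This leaves $O(K/\eta)$ regions. Since $P_c\le KQ$, every original region contains a retained one whose coverage is lower by at most $\eta/2$. Running the audit on the retained regions with accuracy $\eta/2$ proves (a).

**Construction for (b) and (c).** Let $\mathcal X=\{1,\dots,K\}\times\{1,2\}$. Put $\beta_1=1-\alpha+\eta$ and $\beta_2=\alpha-\eta$. Set
$$Q(i,b)=\beta_b/K,\qquad g(i,b)=i,\qquad R_{c,1}=\{(i,b):b=1\},\qquad R_{c,2}=\mathcal X.$$
A doubly stochastic matrix $W$ defines a law $P^W\in\mathcal P$ through $P^W_c(i,b)=W_{ci}\beta_b$. This law has $t_c^\eta=1$ for every $c$.

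Each perturbation $P'$ below preserves both marginals and lowers one class coverage by $2\eta$. That class then has $t_c^0(P')=2$. Any allocation verifying $P^W$ must therefore satisfy $D_n(P^W,P')\ge1$.

We use $h(p,p')\le\frac12\sum_z(p(z)-p'(z))^2/p(z)$ and $\beta_1\ge\beta_2\ge7\alpha/8$. Together they show that moving mass $x$ between $(i,1)$ and $(i,2)$ in class $c$ gives
$$h\le\frac{2x^2}{\alpha W_{ci}}.\tag{8}$$

**(b) The $K/\eta$ term.** Let $W$ be the identity. Given $n$, let $c,c'$ be the two least-sampled classes. In class $c$, move mass $2\eta$ from $(c,1)$ to $(c',2)$. Make the reverse move in class $c'$.

Since $h$ is at most total variation, $D_n\le2\eta(n_c+n_{c'})\le4\eta|n|/K$. Thus $M_0\ge K/(4\eta)$. By Theorem 2, this proves (b) when $\sqrt\rho<10\eta/\alpha$.

*The $K\sqrt\rho/\eta^2$ term.* Suppose $\sqrt\rho\ge10\eta/\alpha$. Mark $k=\lfloor K\sqrt\rho\rfloor$ classes, so that $K\sqrt\rho/2\le k\le K/2$. Set $W_{cc'}=W_{c'c}=\sqrt\rho/(2K)$ whenever $c$ is marked and $c'$ is unmarked. Put the remaining mass on the diagonal. Every diagonal entry is at least $1/2$, and $\rho(P^W)\le k\sqrt\rho/K\le\rho$.

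Given $n$, choose a marked class $c$ with $n_c\le|n|/k$. In class $c$, move $2\eta$ from $(c,1)$ to $(c,2)$. In each unmarked class, move $2\eta/(K-k)\le4\eta/K$ from $(c,2)$ to $(c,1)$. This is feasible because $\beta_2\sqrt\rho/(2K)\ge4\eta/K$. By (8),
$$D_n\le\frac{16\eta^2n_c}\alpha+\frac{64\eta^2|n|}{\alpha K\sqrt\rho}\le\frac{96\eta^2|n|}{\alpha K\sqrt\rho}.$$
So $M_0\ge\alpha K\sqrt\rho/(96\eta^2)$, and Theorem 2 completes (b).

**(c)** Given fixed counts $n$, take the two least-sampled classes $c,c'$. Let $W$ have all entries $1/2$ on their $2\times2$ block and equal the identity elsewhere. Then $\rho(P^W)=1/K$.

Move $2\eta$ from $(c,1)$ to $(c,2)$ in class $c$, and make the reverse move in class $c'$. By (8), $D_n\le32\eta^2|n|/(\alpha K)$. The event $\{\hat t_c=1\}$ has probability at least $0.9$ under $P^W$ and at most $0.1$ under $P'$. Lemma 8 gives $|n|=\Omega(K/\eta^2)$.

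For the same pair of laws, one mixed-stream draw has $h\le32\eta^2/(\alpha K)$. The same argument gives the stream bound. ∎

### A.6 Proof of Corollary 6

Fix $P\in\mathcal P_0$. Put $s_c(x)=\sqrt{p_c(x)(1-p_c(x))}$ and $\pi_{\min}=\min_c\pi_c$. Allocate
$$n_x=Q(x)\Big[\frac{16}{\pi_{\min}\eta}+1024\sum_c\frac{v_c\,s_c(x)}{\pi_c^2\eta^2}\Big].$$
The total is $16/(\pi_{\min}\eta)+1024\sum_cv_c^2/(\pi_c\eta)^2$.

Take $P'$ in the ball, and let $h_x$ be the value of $h$ between the two label laws at $x$. Applying (7) to the less likely of $\{Y=c\}$ and its complement gives
$$|p'_c(x)-p_c(x)|\le4s_c(x)\sqrt{h_x}+2h_x.$$
Since $\sum_xn_xh_x<1$, Cauchy–Schwarz yields
$$\Delta_c:=\mathbb E_Q|p'_c-p_c|\le4\Big(\sum_x\frac{Q(x)^2s_c(x)^2}{n_x}\Big)^{1/2}+\frac{\pi_{\min}\eta}8\le\frac{\pi_c\eta}4.$$
Moreover,
$$F_c^{P'}(t)-F_c^P(t)=\frac{\mathbb E_Q\big[(p'_c-p_c)\big(\mathbf 1_{R_{c,t}}-F_c^P(t)\big)\big]}{P'(Y=c)}.$$
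Its absolute value is at most $\Delta_c/(\pi_c-\Delta_c)<\eta/2$. No test is ambiguous, so Theorem 2 applies. ∎

### A.7 Limits of the general theorem

**Remark 9 (The logarithm is necessary).** Take one experiment with $m\ge2$ outcomes, and let $\Theta_0$ contain only the uniform law. Let $S_{j,0}$ consist of the laws giving outcome $j$ probability zero, and let $S_{j,1}=\Theta_0$. Every member of $S_{j,0}$ has $h\ge1/(2m)$ from the uniform law, so $M_0\le2m$.

Let $\theta_j$ be uniform on the outcomes other than $j$. Consider a procedure with the guarantees of Theorem 3(a) at $\varepsilon=0$ and $\delta=0.1$. It rejects all the sets $S_{j,0}$ with probability at least $0.8$ under the uniform law and at most $0.1$ under each $\theta_j$. The $\chi^2$ divergence of $\frac1m\sum_j\theta_j^{\otimes N}$ from the uniform product law must therefore exceed one.

The likelihood ratios have second moments $(m/(m-1))^N$ and cross moments at most one. So this divergence is at most $\frac1m(m/(m-1))^N$. It follows that $N>(m-1)\log m$.

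**Remark 10 (Convexity is necessary).** Take $L$ experiments. Under $\theta_{i,s}$, experiment $i$ returns the bit $s$ and every other experiment returns a blank. Use one test, with sides $S_s=\operatorname{conv}\{\theta_{i,s}:i\le L\}$. Let $\Theta_0$ be the nonconvex set of all $2L$ points $\theta_{i,s}$.

One query verifies any given point, so $M_0=1$. A procedure with the guarantees of Theorem 3(a) must distinguish $\theta_{i,0}$ from $\theta_{i,1}$ for every $i$. On a run of blanks, it must therefore query each $i$ with probability bounded away from zero. This requires $\Omega(L)$ experiments.
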